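\documentclass[english]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\avall}[1]{\langle #1\rangle_{\mathrm{all}}}
\newcommand{\avref}[1]{\langle #1\rangle_{\mathrm{ref}}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}

\begin{document}

\title[From MTD to i.i.d.\ MRA without logarithmic loss]{Multi-Target Detection Reduces to I.I.D.\ Multi-Reference Alignment without Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

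\begin{abstract}
In multi-target detection (MTD), a model for cryo-electron microscopy without particle picking, a signal is estimated from one noisy measurement containing many copies of it at unknown positions. Abraham, Balanov, Bendory and Esteve-Yag\"ue associated with MTD an i.i.d.\ multi-reference alignment (MRA) model. They showed that a bounded estimator for that model keeps its asymptotic rate on MTD data, at the price of one logarithmic factor in the sample size in one dimension and two such factors in two dimensions. We remove these factors for every estimator, loss function, sample size and noise level. In one dimension, $2n+1$ patches yield $n$ exactly i.i.d.\ MRA observations. In one and two dimensions, we select $n$ patches whose joint density is everywhere at most $1+\eta$ times the i.i.d.\ density. This takes $n+O_\eta(n\min\{1,B/\sigma\}+\sqrt n)$ patches, where $B$ bounds the norm of the signal and $\sigma^2$ is the noise variance. At low SNR the overhead of the reduction is therefore $1+o(1)$.
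\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem formulation}
Let $d\in\{1,2\}$, and let $X$ be an unknown real signal on $\{0,\dots,L-1\}^d$, with $L\ge2$. In the \emph{multi-target detection} (MTD) problem~\cite{BBLLS}, one observes on $\{0,\dots,LM-1\}^d$ the measurement
\begin{equation}\label{eq:mtd}
Z=\sum_{i=1}^q S(t_i)*X+\varepsilon .
\end{equation}
Here $S(t)*X$ is a copy of $X$ whose first pixel lies at $t\in\{0,\dots,L(M-1)\}^d$. The positions $t_i$ are random and unobserved, and the copies may touch but not overlap. The noise $\varepsilon$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries and is independent of the positions. We measure the size of $Z$ by the number $N=M^d$ of disjoint patches of side $L$ that tile it, and ask how large $N$ must be to estimate $X$, or a feature of $X$.

\subsection{Motivating application: Cryo-electron microscopy}
A cryo-EM micrograph shows many images of one molecule. For small molecules the signal-to-noise ratio (SNR) is too low to locate these images, and the structure has to be inferred from the micrograph as a whole. Model~\eqref{eq:mtd} retains this difficulty and leaves out rotations and projections. Much of the statistical theory of cryo-EM concerns instead \emph{multi-reference alignment} (MRA), where the observations are independent. A reduction from MTD to MRA makes that theory available for micrographs.

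\subsection{Signal recovery through the induced MRA model}
Such a reduction was given by Abraham, Balanov, Bendory and Esteve-Yag\"ue~\cite{ABBE}. Each patch of $Z$ is an MRA-type observation, whose latent label records where the nearby copies begin. Drawing the labels independently from their limiting distribution defines the \emph{induced MRA model}.

The main results of that paper~\cite[Theorems 4.2 and 6.3]{ABBE} concern a bounded continuous estimator whose mean squared error (MSE) on $n$ induced MRA observations is asymptotic to $a(\sigma)/n$, with $\sigma$ fixed. The same asymptotics hold on MTD data if one keeps every $\lfloor c\log M\rfloor$-th patch in each direction, for $c$ large. Thus $N$ patches are worth
\begin{equation}\label{eq:old}
n\asymp N/(\log N)^d
\end{equation}
independent observations. For empirical averages of a bounded function, the loss is only a constant factor.

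\subsubsection{Main assumptions and relation to prior work}
We use the placement models of~\cite{ABBE}: geometric gaps in one dimension and a hard-core process in two. Other work on MTD studies particular methods, based on autocorrelations or approximate likelihoods~\cite{BBLLS,BKB,LBBS}. This includes the recent finite-sample guarantees for bispectrum inversion with well-separated copies~\cite{LSSY}. For general estimators, \eqref{eq:old} is the best transfer result we know of. Meanwhile the i.i.d.\ theory has advanced, and now includes high-confidence guarantees for maximum likelihood as $\sigma\to\infty$~\cite{BBE}. These are not covered by a statement about the MSE at fixed $\sigma$.

There is also a literature showing that shuffled samples are nearly i.i.d.\ in total variation, relative entropy or $\chi^2$-divergence, both without noise~\cite{DF,Stam} and with noise~\cite{HNW,TP}. A small constant bound on such a divergence does not preserve the MSE of a given estimator, because an MSE of order $1/n$ is sensitive to events of probability $1/n$. We prove a pointwise bound on the density instead.

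Two older ideas enter our constructions. The one-dimensional scheme uses the delay that makes a renewal process stationary, and is an explicit blind stopping rule in the sense of Lov\'asz and Winkler~\cite{LW}. The second scheme redraws a random split until it is balanced, as in the rerandomization of experiments~\cite{MR}.

\subsection{Main contributions}
All our reductions are non-asymptotic and make no assumption on the estimator or the loss beyond measurability and nonnegativity of the loss.
\begin{enumerate}
\item \emph{Exact reduction in one dimension.} From $2n+1$ patches we extract $n$ observations that have exactly the law of the induced MRA model (Theorem~\ref{thm:exact}). A new scheme is needed for this, because the logarithm in the scheme of~\cite{ABBE} is necessary (Proposition~\ref{prop:log}).
\item \emph{No logarithm in two dimensions.} We select a constant fraction of the patches so that their law is at most $1+\eta$ times the i.i.d.\ law (Theorem~\ref{thm:main}). This covers the whole range of activities treated in~\cite{ABBE}, and needs only summable mixing in place of exponential mixing.
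\item \emph{Asymptotically no loss at low SNR.} In both dimensions the selected fraction tends to one as $\sigma\to\infty$. Then \eqref{eq:old} becomes $n=(1-o(1))N$, and every risk is multiplied by at most $1+o(1)$ (Corollary~\ref{cor:main}).
\item \emph{Arbitrary placements.} With the limiting label distribution replaced by the empirical one, the same selection works for all non-overlapping placements, hence at every activity (Theorem~\ref{thm:main}(ii)).
\end{enumerate}

\subsection{Work structure}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:1d} presents the exact reduction. Section~\ref{sec:2dpre} recalls the hard-core model and derives the one property of it that we use. Section~\ref{sec:main} contains the selection rule and the main theorem, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Patches and labels}
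Put $D=L^d$. By~\cite[Theorems 3.4 and 6.2]{ABBE}, the $N$ patches of $Z$ can be written as
\begin{equation}\label{eq:patch}
Z_k=v_{g_k}+\varepsilon_k\in\R^D,
\end{equation}
where the $\varepsilon_k$ are i.i.d.\ $\mathcal N(0,\sigma^2I_D)$ and independent of the \emph{labels} $g_k$. The label $g_k$ is a function of the positions $t_i$ in the block of side $2L$ that ends with patch $k$. The noiseless patch $v_g=v_g(X)$ is denoted $P(g\cdot\overline X)$ in~\cite{ABBE}. We do not need the group structure, and we write $G$ for the finite set of labels that non-overlapping placements can produce. No entry of $X$ can occur twice in a patch, so in the Euclidean norm
\[
\|v_g\|\le\|X\|\qquad(g\in G).
\]
For a probability distribution $\pi$ on $G$, one observation of the induced MRA model has law
\[
P_{X,\pi}=\sum_{g\in G}\pi(g)\,\mathcal N(v_g,\sigma^2I_D).
\]
We write $\pi_*=\min_{g}\pi(g)$, and $\widehat\pi(g)=N^{-1}\#\{k:g_k=g\}$ for the empirical distribution of the labels.

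\subsection{Risk and sample complexity}
For measures $Q$ and $P$, the notation $Q\le cP$ means that $Q(E)\le cP(E)$ for every event $E$. In that case
\begin{equation}\label{eq:risk}
\E_Q\,\ell(\widehat F,X)\le c\,\E_P\,\ell(\widehat F,X)
\end{equation}
for every estimator $\widehat F$ and every loss $\ell\ge0$. Examples of losses are the squared error of a feature and the indicator that the error exceeds a threshold.

\begin{definition}[Sample complexity]
Fix a class $\mathcal X$ of signals, a loss $\ell\ge0$ and a level $\delta>0$. Let $n_{\mathsf{MRA}}(\delta)$ be the least number $n\ge1$ of induced MRA observations from which some estimator has risk at most $\delta$ for all $X\in\mathcal X$. Let $N_{\mathsf{MTD}}(\delta)$ be the corresponding least number $M^d$ of patches in model~\eqref{eq:mtd}. Estimators may be randomized.
\end{definition}

\section{The one-dimensional MTD model: Exact reduction to i.i.d.\ MRA}\label{sec:1d}

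\subsection{The model}
\begin{assumption}[Geometric gaps]\label{ass:1d}
For some $\lambda\in(0,1)$, the variables $t_1$ and $t_i-t_{i-1}-L$, $i\ge2$, are independent and take the value $j\ge0$ with probability $\lambda(1-\lambda)^j$. The measurement contains the copies with $t_i\le L(M-1)$.
\end{assumption}

The label of any window of $L$ consecutive pixels is a pair $(x,y)$ with $0\le x\le L-1$ and $x\le y\le L$. Its first $x$ pixels hold the end of an earlier copy. A new copy begins at offset $y$, and $y=L$ means that none does. Define
\[
\rho(0)=\frac1{1+(L-1)\lambda},\qquad \rho(x)=\frac{\lambda}{1+(L-1)\lambda}\quad(1\le x\le L-1).
\]
The stationary label distribution~\cite[equation (17)]{ABBE} can then be written as
\begin{equation}\label{eq:pi}
\pi(x,y)=\rho(x)\cdot\begin{cases}\lambda(1-\lambda)^{y-x},&x\le y<L,\\ (1-\lambda)^{L-x},&y=L.\end{cases}
\end{equation}

\subsection{Windows with random gaps}
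We leave the grid of patches, and skip a random number of pixels, fewer than $L$, before each window.

\begin{theorem}[Exact reduction]\label{thm:exact}
Let Assumption~\ref{ass:1d} hold, and let $n(2L-1)\le L(M-1)+1$; for instance, $M\ge2n+1$ suffices. Independently of $Z$, draw i.i.d.\ gaps $J_1,\dots,J_n$ with
\[
\P(J_i=j)=\rho(L-1-j),\qquad 0\le j\le L-1,
\]
and put $s_i=(i-1)L+J_1+\dots+J_i$. Then, for every $X$ and $\sigma$, the windows
\[
W_i=\big(Z[s_i],\dots,Z[s_i+L-1]\big),\qquad i=1,\dots,n,
\]
have joint law $P_{X,\pi}^{\otimes n}$. In particular,
\[
N_{\mathsf{MTD}}(\delta)\le2\,n_{\mathsf{MRA}}(\delta)+1
\]
for every class of signals, every loss and every $\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The factor $2$ depends on neither $L$ nor $\lambda$, although the labels mix arbitrarily slowly as $\lambda\to1$. Because the laws are equal, tests keep their exact level, confidence sets keep their coverage, and the i.i.d.\ likelihood is the true likelihood of $(W_1,\dots,W_n)$.

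\subsection{Regular subsampling needs the logarithm}
The next result, proved in Appendix~\ref{app:log}, shows that a sharper analysis of the scheme of~\cite{ABBE} could not improve the order of~\eqref{eq:old} in one dimension.

\begin{proposition}\label{prop:log}
Let $L=2$, $\lambda\in(0,1)$ and $\sigma>0$. Put $F(y)=\tanh(y[0])$ and $\mathcal F(X)=\E F(Y)$, where $Y\sim P_{X,\pi}$. There are a bounded continuous estimator of $\mathcal F(X)$ and a constant $c_1>0$ with the following properties. For every $X$, its MSE on $n$ i.i.d.\ observations is $(1+o(1))\Var F(Y)/n$. For $X=(1,0)$ and any spacing $1\le m\le c_1\log M$, its MSE on the patches $Z_m,Z_{2m},\dots,Z_{m\lfloor M/m\rfloor}$ tends to $1$ as $M\to\infty$.
\end{proposition}

\section{The two-dimensional MTD model: Preliminaries}\label{sec:2dpre}

\subsection{Hard-core model and summable mixing}
The hard-core model with activity $\lambda>0$ gives each non-overlapping set of $q$ positions a probability proportional to $\lambda^q$. The patches are indexed by $\mathcal I_M=\{1,\dots,M\}^2$, and distances in $\Z^2$ are taken in the maximum norm.

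\begin{assumption}[Summable mixing]\label{ass:2d}
There are a distribution $\pi$ on $G$ with $\pi_*>0$ and a nonincreasing function $\beta$ with $\sum_{j\ge1}j\beta(j)<\infty$, both independent of $M$, such that
\[
\big|\P(g_k=g\mid g_l,\ l\in S)-\pi(g)\big|\le\beta\big(\operatorname{dist}(k,S\cup\mathcal I_M^c)\big)
\]
almost surely, for all $k\in\mathcal I_M$, $S\subset\mathcal I_M$ and $g\in G$.
\end{assumption}

By~\cite[Theorem 6.2]{ABBE}, which rests on a theorem of Weitz~\cite{Weitz}, there is $\lambda_0(L)>0$ such that the hard-core model with $\lambda<\lambda_0(L)$ satisfies this inequality with $\beta(j)=ce^{-\gamma j}$. There $\pi$ is the law of a label under the infinite-volume Gibbs measure. That measure gives positive probability to every non-overlapping pattern in a finite block, so $\pi_*>0$. Assumption~\ref{ass:2d} therefore holds throughout the setting of~\cite[Theorem 6.3]{ABBE}.

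\subsection{Concentration of the label frequencies}
We use mixing only through the following consequence, proved in Appendix~\ref{app:conc}.

\begin{proposition}\label{prop:conc}
Under Assumption~\ref{ass:1d} or Assumption~\ref{ass:2d}, there is a constant $K$ such that, for all $M$,
\begin{equation}\label{eq:conc}
\E\exp\big(N\|\widehat\pi-\pi\|_1^2/K\big)\le2 .
\end{equation}
It depends only on $(L,\lambda)$ in the first case and on $(L,\beta)$ in the second.
\end{proposition}

\section{The two-dimensional MTD model: Main results}\label{sec:main}

The construction of this section ignores the positions of the patches, so it applies equally in one dimension.

\subsection{Balanced selection of patches}
A uniformly random subset of the patches inherits the fluctuation of $\widehat\pi$. This can make atypical samples much more likely than under the i.i.d.\ law. To prevent it, we set aside a reference sample and require the selected patches to resemble it. An atypical selection then forces an atypical reference sample, whose small probability cancels the excess likelihood.

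Let $B\in(0,\infty]$ be a known bound on $\|X\|$, and put
\[
\kappa=\min\{1,B/\sigma\},\qquad H(y)=\min\big\{1,\;2\kappa(1+\|y\|/\sigma)\big\}\quad(y\in\R^D).
\]
Let $\mathcal H$ consist of $H$ and all functions of the form
\begin{equation}\label{eq:class}
\min\Big\{H,\ \frac{e_1-\min_je_j}{\sum_jw_je_j}\Big\},\qquad e_j(y)=\exp(\langle a_j,y\rangle+c_j),
\end{equation}
where $j=1,\dots,|G|$, $a_j\in\R^D$, $c_j\in\R$ and $w_j\ge1$. Every $h\in\mathcal H$ is continuous and satisfies $0\le h\le H$.

Given $1\le n\le N-2$, set $r=\min\{n,\lfloor(N-n)/2\rfloor\}$ and $n'=n+r$. For a list $y=(y_1,\dots,y_{n'})$ of patches, let $\avall h$ be the average of $h$ over the whole list and $\avref h$ its average over the last $r$ entries. For $A\ge1$, call the list \emph{balanced} if
\begin{equation}\label{eq:bal}
\big|\avall h-\avref h\big|\le A\sqrt{\avall H/r}\qquad\text{for all }h\in\mathcal H .
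\end{equation}
The balanced lists form a closed set.

\begin{lemma}\label{lem:accept}
There is $A_0\ge1$, depending only on $D$ and $|G|$, such that for $\eta\in(0,1]$ and $A=A_0/\eta$, at least a fraction $1-\eta/4$ of the $n'!$ reorderings of any list are balanced.
\end{lemma}

\begin{definition}[Balanced selection]
Fix $\eta\in(0,1]$ and $A=A_0/\eta$. Draw $n'$ of the $N$ patches uniformly without replacement. Reorder them by a permutation chosen uniformly among those that give a balanced list, and output the first $n$. We denote the law of the output by $Q_X$.
\end{definition}

Once $n$ is chosen, the rule uses neither $X$ nor the placement model. If one takes $B=\infty$, then $H\equiv1$ and it does not use $\sigma$ either.

\subsection{Domination by the i.i.d.\ MRA model}
We can now state the main theorem. It is proved, together with Lemma~\ref{lem:accept}, in Appendix~\ref{app:main}.

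\begin{theorem}[Pointwise domination]\label{thm:main}
Consider $N$ patches of the form~\eqref{eq:patch}, with $\|X\|\le B$ and $\sigma>0$. Let $\eta\in(0,1]$ and $n\ge1$, and suppose that
\begin{equation}\label{eq:size}
N\ \ge\ n+C\eta^{-6}\big(\kappa n+\sqrt n\big).
\end{equation}
\begin{enumerate}
\item[(i)] Suppose the labels satisfy~\eqref{eq:conc} and $\pi_*>0$. For a constant $C$ depending only on $D$, $|G|$, $\pi_*$ and $K$, condition~\eqref{eq:size} implies
\[
Q_X\le(1+\eta)\,P_{X,\pi}^{\otimes n}.
\]
\item[(ii)] Let the labels have any joint law. For a constant $C$ depending only on $D$ and $|G|$, condition~\eqref{eq:size} implies
\[
Q_X\le(1+\eta)\,\E\big[P_{X,\widehat\pi}^{\otimes n}\big].
\]
\end{enumerate}
\end{theorem}

There is no additive error term. Unbounded estimators, such as empirical moments, are therefore covered, and exponentially small failure probabilities are preserved. For example, the guarantees of~\cite{BBE} pass to MTD with their dependence on the confidence level intact, whenever their hypotheses hold for the induced model.

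Part (ii) bounds the risk on MTD data by $1+\eta$ times the i.i.d.\ risk, averaged over the label frequencies that occur. So an estimator whose i.i.d.\ guarantee is uniform over those frequencies keeps it at any activity, and even for deterministic placements.

\subsection{Implications for the sample complexity}

\begin{corollary}\label{cor:main}
Let Assumption~\ref{ass:1d} or Assumption~\ref{ass:2d} hold, and consider signals with $\|X\|\le B$. There is a constant $C'$, depending only on $L$ and the placement model, such that the following statements hold.
\begin{enumerate}
\item[(i)] Let $\widehat F$ be any estimator of a feature $\mathcal F(X)$ whose MSE on $n$ induced MRA observations is $(1+o(1))a(\sigma)/n$. When $\widehat F$ is applied to a suitable balanced selection from $N$ patches,
\[
\limsup_{N\to\infty}\frac{\E\|\widehat F-\mathcal F(X)\|^2}{a(\sigma)/N}\le1+C'\kappa^{1/7}.
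\]
\item[(ii)] For every loss, every $\delta>0$ and every $\eta\in(0,1]$,
\[
N_{\mathsf{MTD}}\big((1+\eta)\delta\big)\le n+C'\eta^{-6}(\kappa n+\sqrt n),\qquad n=n_{\mathsf{MRA}}(\delta).
\]
\item[(iii)] If $\sigma/B\to\infty$ and $n_{\mathsf{MRA}}(\delta)\to\infty$, where $\delta$ may depend on $\sigma$, then for some $\eta\to0$,
\[
N_{\mathsf{MTD}}\big((1+\eta)\delta\big)\le(1+o(1))\,n_{\mathsf{MRA}}(\delta).
\]
\end{enumerate}
\end{corollary}

For comparison, the ratio in (i) is of order $(\log N)^d$ in~\cite[Theorems 4.2(i) and 6.3(i)]{ABBE}. Parts (ii) of those theorems bound it by a constant for empirical averages. Here it is bounded for all estimators by one constant, which tends to $1$ at low SNR.

\section{Discussion and outlook}\label{sec:disc}

\subsection{Scope of the reduction}
Like the reduction of~\cite{ABBE}, ours shows that MTD is no harder than the induced MRA model. It gives no lower bound for MTD, since correlations between patches may carry further information. Nor does it determine the sample complexity of the induced model itself. At large activity, we have not shown that $\widehat\pi$ concentrates around a single distribution, so there only Theorem~\ref{thm:main}(ii) is available.

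\subsection{Computation and constants}
The scheme of Theorem~\ref{thm:exact} runs in linear time, but it needs the value of $\lambda$. Balanced selection can be carried out by rejection sampling, with at most $4/3$ trials on average. Testing~\eqref{eq:bal} is however a nonconvex problem, and we make no claim about its cost. The exponents $6$ and $1/7$ have not been optimized.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
The last pixel read has index $s_n+L-1\le n(2L-1)-1\le L(M-1)$. The windows are therefore unchanged if we also insert the copies with $t_i>L(M-1)$, and we work with the infinite sequence of copies.

\textbf{Step 1: A chain on pixels.}
Let $(\zeta_j)_{j\ge0}$ be i.i.d.\ Bernoulli$(\lambda)$ variables. Set $R_0=0$ and
\[
R_{j+1}=\begin{cases}R_j-1,&R_j>0,\\(L-1)\zeta_j,&R_j=0.\end{cases}
\]
Start a copy at $j$ when $R_j=0$ and $\zeta_j=1$. This realizes Assumption~\ref{ass:1d}, and $R_j$ counts the pixels from $j$ onward that are covered by a copy started before $j$. Let $T$ be the transition matrix of $R$. We have $\rho T=\rho$, because $\rho(0)=(1-\lambda)\rho(0)+\rho(1)$ and $\rho(1)=\dots=\rho(L-1)=\lambda\rho(0)$.

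\textbf{Step 2: One gap brings the chain to equilibrium.}
Put $\Pi=\sum_{j=0}^{L-1}\rho(L-1-j)T^j$, and let $\delta_x$ be the unit mass at $x$. From state $L-1$ the chain descends deterministically, so $\delta_{L-1}T^j=\delta_{L-1-j}$ for $0\le j\le L-1$. Hence $\delta_{L-1}\Pi=\rho$. Since $\Pi$ commutes with $T$, every state $x$ satisfies
\begin{equation}\label{eq:Pi}
\delta_x\Pi=\delta_{L-1}T^{L-1-x}\Pi=\rho\,T^{L-1-x}=\rho .
\end{equation}

\textbf{Step 3: Conclusion.}
Let $\tau_0=0$ and $\tau_i=s_i+L$. Condition on $J_1,\dots,J_{i-1}$ and on the $\zeta_j$ with $j<\tau_{i-1}$. This determines $R_{\tau_{i-1}}$ and the labels of the first $i-1$ windows. The gap $J_i$ and the remaining $\zeta_j$ are still independent, with their original laws. As $s_i=\tau_{i-1}+J_i$, identity~\eqref{eq:Pi} shows that $R_{s_i}$ has conditional law $\rho$.

Condition further on $J_i$ and on $R_{s_i}=x$. The next copy starts at the first $j\ge s_i+x$ with $\zeta_j=1$, so the second coordinate of the label has the conditional law displayed in~\eqref{eq:pi}. Thus the $i$-th label has law $\pi$ and is independent of the earlier labels. Finally, the windows are disjoint and their positions are independent of the noise. Their noise vectors are therefore i.i.d.\ $\mathcal N(0,\sigma^2I_L)$ and independent of the labels. \hfill$\square$

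\subsection{Proof of Proposition~\ref{prop:log}}\label{app:log}
For data $y_1,\dots,y_n$, define
\[
\overline F=\frac1n\sum_{k=1}^nF(y_k),\qquad \Gamma=\frac1n\sum_{k=1}^{n-1}F(y_k)F(y_{k+1})-\overline F^{\,2},\qquad
\widehat F=\overline F+\min\{1,(n^{1/4}\Gamma-1)_+\}.
\]
For i.i.d.\ data $\E\Gamma=O(1/n)$, and changing one observation changes $\Gamma$ by $O(1/n)$. The bounded differences inequality gives $\P(\widehat F\ne\overline F)=O(e^{-c\sqrt n})$, which proves the first claim.

Now let $X=(1,0)$ and $y_k=Z_{km}$, for $k\le n=\lfloor M/m\rfloor$. In the notation of Appendix~\ref{app:exact}, the noiseless value of pixel $j$ is $R_{j+1}\in\{0,1\}$. The two-state chain $R$ has second eigenvalue $-\lambda$. In equilibrium, the covariance of $F(y_k)$ and $F(y_{k+1})$ is therefore $c_2\lambda^{2m}$, where
\[
c_2=\rho(0)\rho(1)\big(\E\tanh(1+\sigma z)-\E\tanh(\sigma z)\big)^2>0,\qquad z\sim\mathcal N(0,1).
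\]
From either state, the law of $R$ after $j$ steps is within $\lambda^j$ of $\rho$ in total variation. So, in both averages above, the means of the summands approach their equilibrium values geometrically and their covariances decay geometrically, uniformly in $m\ge1$. By Chebyshev's inequality,
\[
\overline F=\mathcal F(X)+O_{\P}(n^{-1/2}),\qquad\Gamma=c_2\lambda^{2m}+O_{\P}(n^{-1/2}).
\]
Take $c_1=1/(16\log(1/\lambda))$. Then $\lambda^{2m}\ge M^{-1/8}$ and $n\ge\lfloor M/(c_1\log M)\rfloor$, so $n^{1/4}\Gamma\to\infty$ in probability. Hence the bounded variable $\widehat F-\mathcal F(X)$ tends to $1$ in probability. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:conc}}\label{app:conc}
Fix $g\in G$ and a sign, and put $h_k=\pm(\mathbf 1\{g_k=g\}-\pi(g))$, $S=\sum_kh_k$ and $\psi(t)=\E e^{tS}$. Below, $C$ denotes constants independent of $M$. It suffices to prove
\begin{equation}\label{eq:mgf}
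\log\psi(t)\le C(1+Nt^2)\qquad(t>0).
\end{equation}
Indeed, Markov's inequality then gives $\P(S>x\sqrt N)\le e^{C-x^2/(4C)}$. By a union bound over $g$ and the sign, $\sqrt N\|\widehat\pi-\pi\|_1$ has Gaussian tails uniformly in $M$, which is~\eqref{eq:conc} for large $K$.

\textbf{One dimension.}
For the infinite sequence of copies, the labels form a Markov chain with $|\P(g_l=g\mid g_k)-\pi(g)|\le C\vartheta^{l-k}$ for $l\ge k$, where $\vartheta<1$~\cite[Theorem 3.4]{ABBE}. Hence $|\E S|\le C$, and the martingale $\E[S\mid g_1,\dots,g_k]$ has increments bounded by $C$. The Azuma--Hoeffding bound gives $\log\psi(t)\le Ct+CNt^2$, and~\eqref{eq:mgf} follows. Removing the copies with $t_i>L(M-1)$ alters only the last label, and changes $S$ by at most $1$.

\textbf{Two dimensions.}
We use a telescoping argument; exponential inequalities under conditions of this type go back to Dedecker~\cite{Ded}. For $t>1$ we have $tS\le Nt^2$, so let $t\le1$ and $J=\lceil t^{-1/2}\rceil$. Fix $k$, put $d_k=\operatorname{dist}(k,\mathcal I_M^c)$, and let $S_j$ be the sum of the $h_l$ over sites at distance at least $j$ from $k$. Then
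\[
e^{tS}=\sum_{j=0}^{J-1}\big(e^{tS_j}-e^{tS_{j+1}}\big)+e^{tS_J}.
\]
For $j\le J$ we have $t|S-S_j|\le4J^2t\le16$. Also $|S_j-S_{j+1}|\le\max\{1,8j\}$. So the $j$-th difference has absolute value at most $e^{16}\max\{1,8j\}\,te^{tS}$, and the last term is at most $e^{16}e^{tS}$.

The $j$-th term, for $1\le j\le J$, depends only on labels at distance at least $j$ from $k$. Given those labels, the mean of $h_k$ has absolute value at most $\beta(j)+\beta(d_k)$, by Assumption~\ref{ass:2d}. Therefore
\[
\big|\E h_ke^{tS}\big|\le e^{16}\psi(t)\Big[t+\sum_{j=1}^{J-1}8jt\big(\beta(j)+\beta(d_k)\big)+\beta(J)+\beta(d_k)\Big]\le C\psi(t)\big(t+\beta(d_k)\big).
\]
Here we used $\sum_{j<J}8jt\le16$ and $\beta(J)\le2J^{-2}\sum_{j\le J}j\beta(j)\le Ct$. For each $j\ge1$, at most $4M$ sites have $d_k=j$. Summing over $k$ gives $\psi'(t)/\psi(t)\le C(Nt+\sqrt N)$, and integration yields~\eqref{eq:mgf}. \hfill$\square$

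\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first prove Lemma~\ref{lem:accept} and two further lemmas. Throughout, $s=|G|-1$.

\begin{proof}[Proof of Lemma~\ref{lem:accept}]
We use three published facts.
\begin{enumerate}
\item[(a)] A family of sets defined by a single first-order formula of $(\R,+,\cdot,<,\exp)$, as its real parameters vary, has finite VC dimension. This follows from the o-minimality of that structure~\cite{Wil} and from~\cite{Las}.
\item[(b)] Let a class of functions have envelope $H$, and let its subgraphs have VC dimension at most $V$. If $\mu_r$ is the empirical measure of $r$ i.i.d.\ draws from a finitely supported distribution $\mu$, then $\E\sup_h|\mu_r(h)-\mu(h)|\le C(V)\sqrt{\mu(H^2)/r}$~\cite[Theorems 2.6.7 and 2.14.1]{VW}.
\item[(c)] The expectation of a convex function of the sum of $r$ vectors drawn from a finite population is no larger without replacement than with replacement~\cite[Theorem 4]{Hoe}, \cite[Proposition A.1.9]{VW}.
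\end{enumerate}
The subgraphs of the functions~\eqref{eq:class} are defined by one formula with parameters $a_j,c_j,w_j,\kappa,\sigma$. By (a), the VC dimension of the subgraphs of $\mathcal H$ is bounded in terms of $D$ and $|G|$. Let $\mu$ be the empirical measure of the list. After a uniform reordering, the last $r$ entries are a sample without replacement. By (b), (c) and $H^2\le H$,
\[
\E\sup_{h\in\mathcal H}\big|\avall h-\avref h\big|\le C_1\sqrt{\avall H/r},
\]
with $C_1=C_1(D,|G|)\ge1$. Markov's inequality gives the claim with $A_0=4C_1$.
\end{proof}

The next lemma is an elementary pointwise comparison of the two ways of sampling from an urn. See~\cite{DSW} for sharp bounds of this kind with two colours.

\begin{lemma}\label{lem:urn}
Draw $k\le n'$ labels without replacement from $N$ labels with frequencies $\widehat\pi$, and put $\omega=s/(N-n')$. Any sequence $(x_1,\dots,x_k)$ has probability at most $(1+\omega)^k\prod_i\widehat\pi(x_i)$.
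\end{lemma}

\begin{proof}
Let $N_g=N\widehat\pi(g)$, and let $k_g$ count the occurrences of $g$ in the sequence. We may assume $k_g\le N_g$ for all $g$. The probability, divided by $\prod_i\widehat\pi(x_i)$, equals
\[
\prod_g\prod_{i=0}^{k_g-1}\Big(1-\frac i{N_g}\Big)\Big/\prod_{j=0}^{k-1}\Big(1-\frac jN\Big).
\]
Sort the $k$ numbers $i/N_g$ as $z_0\le\dots\le z_{k-1}$. For each $g$, at most $z_jN_g+1$ of them are at most $z_j$. Hence $j+1\le z_jN+s+1$, that is, $1-z_j\le(N-j+s)/N$. The ratio is thus at most $\prod_{j<k}(1+s/(N-j))\le(1+\omega)^k$.
\end{proof}

Let $\varphi_g$ be the density of $\mathcal N(v_g,\sigma^2I_D)$. For any distribution $\pi$ on $G$, put
\[
p=\sum_g\pi(g)\varphi_g,\qquad \varphi_*=\min_g\varphi_g,\qquad b_g=\pi_*\,\frac{\varphi_g-\varphi_*}p .
\]
We write $\E_p$ for expectation under the density $p$, and set $C_D=2(2+\sqrt D)$.

\begin{lemma}\label{lem:gauss}
The following statements hold.
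\begin{enumerate}
\item[(a)] $1-\varphi_*/p\le H$, and $b_g\in\mathcal H$ for every $g$.
\item[(b)] $\E_pH\le C_D\kappa$, and $\E_pb_g$ does not depend on $g$.
\item[(c)] If $h=c_0H+\sum_gc_gb_g$ and $|c_0|+\sum_g|c_g|\le V$, then $\log\E_pe^h\le\E_ph+16\kappa^2V^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We claim that $1-\varphi_*/\varphi_g\le H$ for every $g$. This is trivial if $\kappa=1$. Otherwise $B=\kappa\sigma$, and the claim follows from $1-x\le\log(1/x)$ and
\[
\log\frac{\varphi_g(y)}{\varphi_{g'}(y)}=\frac{\langle y,v_g-v_{g'}\rangle}{\sigma^2}-\frac{\|v_g\|^2-\|v_{g'}\|^2}{2\sigma^2}\le\frac{2\kappa\|y\|}\sigma+\frac{\kappa^2}2 .
\]
Since $\pi_*\varphi_g\le p\le\max_{g'}\varphi_{g'}$, we obtain $1-\varphi_*/p\le H$ and $0\le b_g\le H$. If $\pi_*>0$, cancelling the common factor $e^{-\|y\|^2/(2\sigma^2)}$ puts $b_g$ in the form~\eqref{eq:class}, with weights $\pi(g')/\pi_*$. If $\pi_*=0$, then $b_g=0$, which also has that form.

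(b) If $\kappa<1$, then $\E_p\|Y\|/\sigma\le1+\sqrt D$, which gives the first claim. It is trivial if $\kappa=1$. Moreover, $\E_pb_g=\pi_*(1-\int\varphi_*)$.

(c) The range of $h$ has length at most $V$, so Hoeffding's lemma settles the case $\kappa=1$. Let $\kappa<1$. The gradient of $\varphi_g/p$ is $(\varphi_g/p)(v_g-\overline v)/\sigma^2$, where $\overline v=\sum_{g'}\pi(g')\varphi_{g'}v_{g'}/p$ has norm at most $B$. So each $\pi_*\varphi_g/p$ is $(2\kappa/\sigma)$-Lipschitz, as are their minimum and $H$. Consequently $h$ is $(4\kappa V/\sigma)$-Lipschitz.

Let $m_g$ be the mean of $h$ under $\varphi_g$. Gaussian concentration for Lipschitz functions gives $\int e^h\varphi_g\le\exp(m_g+8\kappa^2V^2)$. Any two of the $m_g$ differ by at most $(4\kappa V/\sigma)\cdot2B=8\kappa^2V$. Hoeffding's lemma then gives $\sum_g\pi(g)e^{m_g}\le\exp(\E_ph+8\kappa^4V^2)$, and (c) follows.
\end{proof}

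We now prove the theorem in five steps. Steps 1--4 are conditional on the labels $g_1,\dots,g_N$, so that $\widehat\pi$ is fixed. For part (i), $\pi$ is the given distribution and we set
\[
u_g=(1+\omega)\frac{\widehat\pi(g)-\pi(g)}{\pi_*},\qquad\Xi=\frac{\sqrt N\|\widehat\pi-\pi\|_1}{\pi_*}.
\]
For part (ii), we take $\pi=\widehat\pi$, $u_g=0$ and $\Xi=0$. In both cases, put
\[
f=\omega H+\sum_gu_gb_g,\qquad U=\omega+\sum_g|u_g|,\qquad\alpha=n'/r .
\]
As $\sum_gu_g=0$, Lemma~\ref{lem:gauss}(b) gives $\E_pf\le C_D\omega\kappa$.

\textbf{Step 1: The density before balancing.}
Let $\gamma_1,\dots,\gamma_{n'}$ be the labels of the patches drawn, and let $\Lambda$ be the joint density of these patches. It is a symmetric function. We split off the part $\varphi_*$ common to all labels, as in Doeblin's minorization:
\[
\Lambda(y)=\E\prod_{i=1}^{n'}\varphi_{\gamma_i}(y_i)=\sum_{I\subset\{1,\dots,n'\}}\ \prod_{i\notin I}\varphi_*(y_i)\ \E\prod_{i\in I}(\varphi_{\gamma_i}-\varphi_*)(y_i).
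\]
All factors are nonnegative, and $(\gamma_i)_{i\in I}$ is a sample of size $|I|$ without replacement. Applying Lemma~\ref{lem:urn} to each term and summing over $I$, we get
\[
\Lambda(y)\le\prod_{i=1}^{n'}\Big[\varphi_*+(1+\omega)\sum_g\widehat\pi(g)(\varphi_g-\varphi_*)\Big](y_i).
\]
The bracket equals $p+\omega(p-\varphi_*)+p\sum_gu_gb_g$. By Lemma~\ref{lem:gauss}(a), it is at most $p(1+f)\le pe^f$. Hence
\begin{equation}\label{eq:pool}
\Lambda(y)\le\exp\big(n'\avall f\big)\prod_{i=1}^{n'}p(y_i).
\end{equation}

\textbf{Step 2: Moving the exponent to the reference sample.}
Let $y$ be balanced. Taking $h=H$ in~\eqref{eq:bal} and solving the quadratic inequality gives
\[
\sqrt{\avall H}\le\sqrt{\avref H}+\frac A{\sqrt r}\le\frac{\avref H+\kappa}{\sqrt\kappa}+\frac A{\sqrt r}.
\]
Applying~\eqref{eq:bal} to $H$ and to each $b_g$ gives $\avall f\le\avref f+UA\sqrt{\avall H/r}$. Together, these inequalities yield
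\begin{equation}\label{eq:move}
n'\avall f\le\sum_{i=n+1}^{n'}\widetilde f(y_i)+\alpha U\big(A\sqrt{r\kappa}+A^2\big),\qquad\text{where }\widetilde f=\alpha f+\frac{\alpha UA}{\sqrt{r\kappa}}\,H .
\end{equation}
The right-hand side does not involve the output $y_1,\dots,y_n$.

\textbf{Step 3: Integrating out the reference sample.}
Let $\nu(y)$ be the fraction of reorderings of $y$ that are balanced. Both $\nu$ and $\Lambda$ are symmetric, so the reordered list has density $\Lambda(y)\mathbf 1\{y\text{ balanced}\}/\nu(y)$. By Lemma~\ref{lem:accept}, $\nu(y)\ge1-\eta/4$. We insert~\eqref{eq:pool} and~\eqref{eq:move}, drop the indicator, and integrate over $y_{n+1},\dots,y_{n'}$. This shows that the density of the output is at most
\begin{equation}\label{eq:out}
\frac{e^\Phi}{1-\eta/4}\prod_{i=1}^np(y_i),\qquad\text{where }\Phi=r\log\E_pe^{\widetilde f}+\alpha U\big(A\sqrt{r\kappa}+A^2\big).
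\end{equation}
Lemma~\ref{lem:gauss}(c) applies to $\widetilde f$ with $V=\alpha U(1+A/\sqrt{r\kappa})$. Using the bounds on $\E_pf$ and $\E_pH$, we obtain
\begin{equation}\label{eq:Phi}
\Phi\le C_Dn'\omega\kappa+(C_D+1)\alpha UA\sqrt{r\kappa}+\alpha UA^2+32\alpha^2U^2(r\kappa^2+A^2\kappa).
\end{equation}

\textbf{Step 4: The size of $\Phi$.}
Write $\Delta=N-n$, and suppose that $\Delta\ge(\kappa n+\sqrt n)/\theta$ for some $\theta\le1/4$. Then $\Delta\ge1/\theta\ge4$, $n'\le2n$ and $\omega\le2s/\Delta$. We claim that
\begin{equation}\label{eq:four}
n'\omega\kappa\le4s\theta,\qquad\frac{\alpha^2r\kappa}N\le12\theta,\qquad\frac{\alpha^2}N\le9\theta,\qquad\sqrt N\,U\le2s+(1+s)\Xi .
\end{equation}
The first bound is immediate. If $r=n$, then $\alpha=2$, and the second and third bounds follow from $N\ge\Delta$. Otherwise $r=\lfloor\Delta/2\rfloor\ge\Delta/3$. In that case $N\ge n$ gives $\alpha^2r\kappa/N\le12\kappa n/\Delta\le12\theta$ and $\alpha^2/N\le36n/\Delta^2\le36\theta^2\le9\theta$. For the last bound, note that $N/\Delta^2\le\theta^2+\theta\le1$, so that $\sqrt N\omega\le2s$, and that $\omega\le s$.

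Substituting~\eqref{eq:four} into~\eqref{eq:Phi}, and using $A\ge1$ and $\kappa\le1$, we find
\begin{equation}\label{eq:Phi2}
\Phi\le t(1+\Xi^2),\qquad t=C_2A^2\sqrt\theta,
\end{equation}
where $C_2\ge1$ depends only on $D$ and $|G|$.

\textbf{Step 5: Conclusion.}
Let $K'=K/\pi_*^2$ in part (i) and $K'=1$ in part (ii). In both cases $\E e^{\Xi^2/K'}\le2$, where the expectation is now over the labels. Choose $\theta$ so that $t(1+K')=\eta/4$. Since $A=A_0/\eta$, this means
\[
1/\theta=C\eta^{-6},\qquad C=\big(4C_2A_0^2(1+K')\big)^2 .
\]
Thus $\theta\le1/4$, and the hypothesis of Step 4 is exactly~\eqref{eq:size}. As $tK'\le1$, Jensen's inequality gives
\[
\E e^{t(1+\Xi^2)}\le e^t2^{tK'}\le e^{\eta/4}.
\]
We average~\eqref{eq:out} over the labels, using~\eqref{eq:Phi2}. In part (i) the density $p$ does not depend on the labels, and in part (ii) the factor $e^{t(1+\Xi^2)}=e^t$ does not. Both claims therefore hold with the constant
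\[
\frac{e^{\eta/4}}{1-\eta/4}\le\frac1{(1-\eta/4)^2}\le\frac1{1-\eta/2}\le1+\eta .
\]
This proves the theorem. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:main}}
By Proposition~\ref{prop:conc}, Theorem~\ref{thm:main}(i) applies, with a constant $C$ that depends only on $L$ and the placement model. By~\eqref{eq:risk}, balanced selection multiplies any risk by at most $1+\eta$.

For (i), take $\eta=\kappa^{1/7}$ and the largest $n$ satisfying~\eqref{eq:size}. Then $N/n\to1+C\eta$, so the upper limit is at most $(1+\eta)(1+C\eta)\le1+(1+2C)\eta$.

For (ii), let $\Delta_0=C\eta^{-6}(\kappa n+\sqrt n)$, and let $N$ be the least $d$-th power that is at least $n+\Delta_0$. Then~\eqref{eq:size} holds, and $N\le n+\Delta_0+2\sqrt{n+\Delta_0}+1\le n+6\Delta_0$.

For (iii), apply (ii) with $\eta=(\kappa+n^{-1/2})^{1/7}$, which tends to zero. The resulting bound is $(1+C'\eta)n$. \hfill$\square$

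\end{document}
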